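# Mixability Beyond Shannon Entropy: An Integral Test for Competitive Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized mixability allows any entropy to replace Shannon entropy in the aggregating algorithm, but for ordinary regret this is known to bring no improvement. We ask what happens when the player may incur $c>1$ times the loss of the best of $K$ experts, plus a term that does not depend on time. We show that other entropies then become necessary. For convex games with separable Bayes risk, an integral test decides whether any such guarantee exists. When one does, an explicit entropy attains the optimal additive term up to a constant factor. Every regular growth rate between $\log K$ and $o(K)$ occurs, and no other does. For the squared log loss on two outcomes, Shannon mixability fails for every $c$ and every learning rate, yet the optimal additive term is $(1+o(1))\frac{c}{4(c-1)}\log^2K$.

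## 1 Introduction

An algorithm that combines forecasts must decide how much attention to pay to a forecaster that has fallen behind. In Vovk's aggregating algorithm this attention decays exponentially, which corresponds to regularizing with Shannon entropy. Reid, Frongillo, Williamson and Mehta [1] extended the algorithm to arbitrary entropies and asked whether the choice matters. Mhammedi and Williamson [2] showed, under smoothness assumptions, that no entropy handles more losses than Shannon's or yields a smaller regret bound.

Both papers compare the player's loss with exactly that of the best expert. Vovk's original theory also allows a multiplicative constant $c$, and this is how it treats losses that are not mixable. We ask whether Shannon entropy remains universal once that constant is restored. It does not. For losses that punish a confident mistake more severely than log loss does, the right entropy is determined by the loss, and the additive term need not be logarithmic in the number of experts.

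### 1.1 Competitive Bounds in Prediction With Expert Advice Games

Let $X$ be a finite set of at least two outcomes, $\mathcal A$ a nonempty set of actions, and $\ell:\mathcal A\to[0,\infty)^X$ a loss. We assume throughout that the *superprediction set* $\mathcal S=\ell(\mathcal A)+[0,\infty)^X$ is closed and convex. Losses may be unbounded, as log loss is on the open simplex.

Let $\Theta$ be a set of $K$ experts. In round $t$ they announce $A^t\in\mathcal A^\Theta$, the player chooses $\hat a^t\in\mathcal A$, and an outcome $x^t$ is revealed. Write $L^T$ and $L^T_\theta$ for the total losses of the player and of expert $\theta$ after $T$ rounds. For $c\ge1$, let $R_c(K)\in[0,\infty]$ be the infimum of those $r$ for which some strategy guarantees
$$L^T\le c\,L^T_\theta+r\qquad\text{for all }T\ge0\text{ and }\theta\in\Theta .$$

**Definition 1 (Realizability [3, 5]).** The aggregating algorithm is *$(c,\eta)$-realizable* if, for every finite $\Theta$, distribution $\mu\in\Delta_\Theta$ and $A\in\mathcal A^\Theta$, some $\hat a$ satisfies
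$$\ell_x(\hat a)\le-\frac c\eta\log\sum_\theta\mu_\theta e^{-\eta\ell_x(A_\theta)}\qquad\text{for all }x.$$

**Theorem 1 (Vovk [3]).** *If the aggregating algorithm is $(c,\eta)$-realizable then $R_c(K)\le(c/\eta)\log K$.*

Vovk [4] proved a converse for guarantees whose additive term has the form $a\log K$. It does not address games in which $R_c(K)$ is finite but grows faster than $\log K$.

### 1.2 Contributions

We define $(c,\Phi)$-mixability (Definition 2) and show that some entropy attains $R_c(K)$ exactly whenever it is finite (Theorem 2).

Our main results concern losses whose Bayes risk is a sum over outcomes. This class contains the multiclass log and Brier losses and every non-trivial binary loss with $\inf_a\ell_x(a)=0$ for both $x$. No smoothness is assumed. We associate a function $\psi$ with the loss and show that it determines which entropies can be used (Theorem 3). The additive term is finite exactly when $\int_1^\infty\psi(r)r^{-2}dr<\infty$, and we find its order of growth (Theorem 4). For a class of slowly varying $\psi$ we also find the leading constant (Theorem 5). We then characterize the growth rates that can occur (Theorem 6). In particular, every Tsallis entropy with parameter in $(-1,0)$ is order-optimal for some loss.

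For arbitrary Bayes risks we prove a weaker result: a guarantee for $|X|$ experts implies a polynomial one for any number of experts, at any larger value of $c$ (Theorem 7).

### 1.3 Related Work

The closest results are the optimality theorems for Shannon entropy in [2] and [4]. For $c=1$, Haussler, Kivinen and Warmuth [8] found the order of the minimax regret for a wide class of binary losses. Kalnishkan and Vyugin [6] studied the multiplicative constant of the aggregating algorithm in non-mixable games, where it can be infinite if the loss is unbounded. They later showed that convexity characterizes regret $o(T)$ [7]. That bound grows with time even if some expert has small total loss. To our knowledge, $R_c(K)$ has not previously been determined outside the logarithmic regime.

Powers of a loss arise when per-round losses are combined by a $p$-norm, as in Cabrera Pacheco, Derr and Williamson [9]. Tsallis-type regularizers are known to help with bandit feedback [10] and with logarithmic pooling of calibrated experts [11]. In both of those settings the bounds depend on $T$.

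Several of our tools are standard. Theorem 2 uses the value of a game as its potential, as in [12, 13]. The information measure in Lemma 1 is DeGroot's [14]. Entropies generated by deformed logarithms come from statistical physics [15, 16], and the losses built for Theorem 6 are mixtures of cost-weighted losses in the sense of Schervish [17].

## 2 Competitive Mixability via Convex Duality

This section adds the constant $c$ to the definitions of [1] and restates the resulting condition in terms of Bayes risks. We refer to [18] for convex analysis.

### 2.1 Definitions and Notation

An *entropy* is a continuous convex function $\Phi:\Delta_\Theta\to\mathbb R$. Its dual is $\Phi^*(v)=\max_{\mu\in\Delta_\Theta}\langle\mu,v\rangle-\Phi(\mu)$, and its oscillation is $\operatorname{osc}\Phi=\max\Phi-\min\Phi$. We write $\delta_\theta$ for a point mass, $\mathbf 1$ for the all-ones vector, and $|\nu|=\sum_\theta\nu_\theta$. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Implied constants may depend on $\ell$ and $c$ but not on $K$.

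Call $h:[1,\infty)\to[0,\infty)$ *admissible* if $h(rr')\ge h(r)+h(r')$ and $\int_1^\infty h(r)r^{-2}dr<\infty$. Such an $h$ is non-decreasing, so
$$\Phi_h(\mu):=-\sum_\theta\int_0^{\mu_\theta}h(1/y)\,dy$$
is an entropy. It is non-positive and is minimized at the uniform distribution, which gives
$$\operatorname{osc}\Phi_h\le\int_0^1h(K/m)\,dm=K\int_K^\infty\frac{h(r)}{r^2}\,dr. \tag{1}$$

**Example 1 (Entropies).** Up to a positive factor and an additive constant, $h=\log$ gives the negative Shannon entropy $H$. Likewise $h(r)=r^\alpha-1$ with $0<\alpha<1$ gives the Tsallis entropy $S_{-\alpha}$ of [1]. The choice $h=\log^\beta$ with $\beta>1$ gives the stretched exponential entropies of [16].

The *Bayes risk* is $\underline L(p)=\inf_a\langle p,\ell(a)\rangle$ for $p\in[0,\infty)^X$. It is concave, non-decreasing and positively homogeneous. The *uncertainty* of an entropy $\Phi$ is the positively homogeneous function $G$ on $[0,\infty)^\Theta$ that equals $\sum_\theta\mu_\theta\Phi(\delta_\theta)-\Phi(\mu)$ on the simplex. It is continuous and concave, and $0\le G(\nu)\le|\nu|\operatorname{osc}\Phi$.

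### 2.2 $(c,\Phi)$-Mixability and Its Aggregating Algorithm

Write $\ell_x(A)=(\ell_x(A_\theta))_\theta$ for the vector of expert losses.

**Definition 2.** A loss is *$(c,\Phi)$-mixable* if for all $v\in\mathbb R^\Theta$ and $A\in\mathcal A^\Theta$ there is an $\hat a$ with
$$\ell_x(\hat a)\le\Phi^*(v)-\Phi^*(v-c\,\ell_x(A))\qquad\text{for all }x. \tag{2}$$
The *generalized aggregating algorithm* (GAA) starts from $v^0=0$. In round $t$ it plays an action satisfying (2) for $v^{t-1}$ and $A^t$, and then sets $v^t=v^{t-1}-c\,\ell_{x^t}(A^t)$.

With $c=1$ and $v=\nabla\Phi(\mu)$, inequality (2) is the dual form of the condition in [1]. With $\Phi=(c/\eta)H$ it is the inequality of Definition 1.

Suppose now that an expert is drawn with weights $\nu$ and an outcome is then drawn from $p_\theta\in\Delta_X$. For $P=(p_\theta)_\theta$ define
$$\Gamma_c(\nu,P)=\underline L\Big(\sum_\theta\nu_\theta p_\theta\Big)-c\sum_\theta\nu_\theta\underline L(p_\theta),\qquad I_G(\nu,P)=G(\nu)-\sum_xG\big((\nu_\theta p_\theta(x))_\theta\big).$$
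The first quantity is the cost of not knowing which expert was drawn. The second is the information that the outcome carries about that expert. Both are homogeneous in $\nu$. Moreover $I_G$ is linear in $G$, vanishes for linear $G$, and is non-negative for concave homogeneous $G$.

**Lemma 1.** *Let $\Phi$ have uncertainty $G$. Then $\ell$ is $(c,\Phi)$-mixable if and only if $\Gamma_c(\nu,P)\le I_G(\nu,P)$ for all $\nu$ and $P$.*

All lemmas are proved in Appendix A.1, and the theorems in the appendices that follow it.

## 3 Properties of $(c,\Phi)$-Mixability

We first show that nothing is lost by restricting attention to the GAA. We then identify the entropy that a given loss requires.

### 3.1 Some Entropy Is Always Optimal

**Theorem 2.** *If $\ell$ is $(c,\Phi)$-mixable then the GAA guarantees $L^T\le cL^T_\theta+\operatorname{osc}\Phi$. Conversely, if $R_c(K)<\infty$ then $\ell$ is $(c,\Phi)$-mixable for an entropy with $\operatorname{osc}\Phi=R_c(K)$.*

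A lower bound on the oscillation of every entropy satisfying Lemma 1 is therefore a lower bound against every strategy.

### 3.2 Separable Bayes Risks and the Cost of Dilution

From now until the end of Section 3.4 we fix $c>1$.

**Definition 3.** A loss is *separable* if $\underline L(p)=\sum_xf_x(p(x))$ on $\Delta_X$, where the $f_x$ are continuous, concave and not all zero, $f_x(0)=f_x(1)=0$, and $f_x(1-t)\le\sigma t$ for some $\sigma<\infty$. Put $s_x(t)=f_x(t)/t$. The *dilution cost* is
$$\psi(r):=\max_x\sup_{0<t\le1}\big[s_x(t/r)-c\,s_x(t)\big]\qquad(r\ge1),$$
and $\psi(r):=0$ for $r<1$.

Each $s_x$ is non-increasing with $s_x(1)=0$, so $\psi$ is non-decreasing with values in $[0,\infty]$. To interpret it, suppose that an expert of weight $1/r$ gives $x$ probability $t$ while the others rule $x$ out. Pooling dilutes this warning to $t/r$. The function $\psi$ measures the resulting excess risk per occurrence of $x$, beyond what the factor $c$ pays for. For log loss, $\psi(r)=\log r$.

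**Lemma 2.** *A binary loss is separable whenever its Bayes risk vanishes at both point masses and is not identically zero.*

The next two lemmas say that an entropy works when its gradient grows as fast as $\psi$ near the boundary of the simplex, and only then. Let $\gamma=(c-1)/(c+1)$.

**Lemma 3.** *Let $\ell$ be separable and $h$ admissible. If*
$$\int_1^rh(z)\,dz\ge r\big(\psi(r)+4\sigma/\gamma\big)\qquad\text{for all }r\ge1+\gamma/2, \tag{3}$$
*then $\ell$ is $(c,\Phi_h)$-mixable for every $K$.*

**Lemma 4.** *Let $\ell$ be separable and $(c,\Phi)$-mixable, and let $G$ be the uncertainty of $\Phi$. Take $\pi,\pi'\in\Delta_\Theta$ with disjoint supports, $i>0$ and $\tau\in(0,1)$. Then the right derivative of $g(m)=G(m\pi+i\pi')-mG(\pi)$ satisfies*
$$g'_+(m)\ge\psi\big((1-\tau)i/m\big)-C_\tau\qquad(m>0),$$
*where $C_\tau=c\sigma+c\max_xs_x(\tau)$.*

**Theorem 3.** *Let $\ell$ be separable. Let $h$ be admissible and positive on $(1,\infty)$, with $h(2r)=O(h(r))$ as $r\to\infty$. The following are equivalent:*

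1. *There is an $a>0$ such that $\ell$ is $(c,a\Phi_h)$-mixable for every $K$.*
2. *There is an $a>0$ such that $\ell$ is $(c,a\Phi_h)$-mixable for $K=2$.*
3. *$\psi(r)=O(h(r))$ as $r\to\infty$.*

Thus Shannon entropy applies exactly when $\psi(r)=O(\log r)$, and $S_{-\alpha}$ exactly when $\psi(r)=O(r^\alpha)$.

### 3.3 An Integral Test and the Optimal Additive Term

Define
$$U(k):=\int_0^1\psi(k/m)\,dm=k\int_k^\infty\frac{\psi(r)}{r^2}\,dr,\qquad V(K):=\log K\max_{k\in\{2,\dots,K\}}\frac{U(k)}{\log k}.$$
The function $U$ is non-decreasing, $U(k)/k$ is non-increasing, and $\psi\le U$.

**Theorem 4.** *Let $\ell$ be separable and $c>1$.*

1. *If $\int_1^\infty\psi(r)r^{-2}dr=\infty$ then $R_c(K)=\infty$ for every $K\ge2$.*
2. *Otherwise $R_c(K)$ is finite for every $K$, $R_c(K)\asymp V(K)$, and*
$$\tfrac15V(K)-O(\log K)\le R_c(K)\le9V(K)+O(\log K).$$
*The GAA attains the upper bound with the entropy $\Phi_h$, where*
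$$h(r)=\Big(a+2\sup_{2\le y\le r}\frac{\psi(2y)}{\log y}\Big)\log r, \tag{4}$$
*the constant $a$ does not depend on $K$, and an empty supremum is zero.*

The formula for $V$ reflects a strategy for the adversary. It splits the surviving experts into $k$ groups, which take turns warning of a rare outcome until one group is vindicated. This costs the player about $U(k)$, and it can be repeated $\log K/\log k$ times.

When $\psi$ varies slowly, the two sides of the argument meet.

**Theorem 5.** *Let $\ell$ be separable with $\psi(r)\sim h_0(r)$ as $r\to\infty$. Suppose that $h_0\ge0$, that $h_0(r)/\log r$ is non-decreasing and unbounded on $(1,\infty)$, and that $h_0(2r)\sim h_0(r)$. Then*
$$R_c(K)\sim\psi(K).$$

**Example 2.** The calculations for the following losses are in Appendix A.8.

(a) For the binary loss $\ell_x(p)=\log^\beta(1/p(x))$ with $\beta>1$,
$$R_c(K)\sim\big(1-c^{-1/(\beta-1)}\big)^{1-\beta}\Big(\frac{\log K}{\beta}\Big)^\beta .$$
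By Theorem 3, the aggregating algorithm is not $(c,\eta)$-realizable for any $c$ and $\eta$. Its inequality already fails with two experts.

(b) Take $h=\log^\beta$ with $\beta>1$, and a loss whose Bayes risk is the uncertainty of $\Phi_h$ on $\Delta_X$. Then $R_c(K)\asymp\log^\beta K$. A multiple of $\Phi_h$ attains this order, while no multiple of $H$ applies. The authors of [1] had expected a proper loss to be best served by its own entropy. For this family, with $c>1$, that expectation is correct up to a constant factor.

(c) Let $f_x(t)=t\big(e^{\sqrt{1+\log(1/t)}}-e\big)$ for every $x$. Then $R_c(K)=\infty$ for $c\le\sqrt e$ and $K\ge2$, whereas
$$R_c(K)\asymp\frac{K^{1/(2\log c)}}{\log K}\qquad\text{for }c>\sqrt e.$$
So a convex game, which admits regret $o(T)$ by [7], can have a critical ratio strictly between $1$ and $\infty$.

(d) For the exponential loss of boosting, and for the proper losses of the entropies $S_{-\alpha}$, we have $R_c(2)=\infty$ for every $c$.

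### 3.4 Characterizing the Possible Growth Rates

Call a positive function $\rho$ *regular* if, for all large $y$, the ratio $\rho(y)/\log y$ is non-decreasing and the ratio $\rho(y)/y$ is non-increasing with limit zero.

**Theorem 6.** *Fix $c>1$. Every separable loss with $R_c(2)<\infty$ satisfies $R_c(K)\asymp\rho(K)$ for some regular $\rho$. Conversely, for every regular $\rho$ there is a separable binary loss with $R_c(K)\asymp\rho(K)$.*

The additive term of a separable loss is therefore either infinite for two experts or sublinear in $K$.

Taking $\rho(y)=y^\alpha$ gives a loss with $\psi(r)=O(r^\alpha)$. By Theorem 3 and (1), a multiple of $S_{-\alpha}$ is order-optimal for it. No multiple of $H$, or of $S_{-\alpha'}$ with $\alpha'<\alpha$, applies to this loss, since it would give a smaller order of growth. The Tsallis entropies thus define a strictly increasing family of classes of losses. This contrasts with the case $c=1$, where the Shannon class contains all the others [2].

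### 3.5 General Losses Are Governed by $|X|$ Experts

Without separability we have no formula, but the number of experts that matter is still bounded.

**Theorem 7.** *Let $\ell$ be any loss as in Section 1.1, and let $n=|X|$. If $R_c(n)<\infty$ for some $c\ge1$, then for every $c'>c$ the term $R_{c'}(K)$ is finite for all $K$, and*
$$R_{c'}(K)=O(K^{n-1}\log^nK).$$
*In particular, $\inf\{c:R_c(K)<\infty\}$ is the same for all $K\ge n$.*

## 4 Conclusions and Open Questions

The universality of Shannon entropy depends on requiring either $c=1$ or a logarithmic additive term. When both requirements are dropped, generalized mixability describes every achievable bound, and the order of the optimal entropy can be read off from a separable Bayes risk. Two questions remain open.

### 4.1 Can the Additive Term Be Superlinear?

Theorem 6 excludes this for separable losses, while Theorem 7 allows growth up to roughly $K^{|X|-1}$. Example 2(c) shows that this exponent cannot be lowered when $|X|=2$. With more outcomes the player may be able to afford either of two warnings but not both, and we do not know the correct exponent.

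### 4.2 What Is the Constant in the Polynomial Range?

When $\psi$ grows like a power, Theorem 4 determines $R_c(K)$ only within an absolute factor. We do not know whether the leading constant depends on the loss through $\psi$ alone, or whether some $\Phi_h$ attains it.

## A Appendix

### A.1 Proof of Lemmas

**Proof of Lemma 1.** The set $\mathcal S$ is closed, convex and upward closed. By separation, $z\in\mathcal S$ if and only if $\langle q,z\rangle\ge\underline L(q)$ for all $q\in\Delta_X$. Apply this to the right side of (2), and expand the maximum defining each $\Phi^*(v-c\ell_x(A))$. Mixability becomes the statement that
$$\underline L(q)\le\Phi^*(v)+\sum_xq(x)\big[\Phi(\mu^x)-\langle\mu^x,v\rangle+c\langle\mu^x,\ell_x(A)\rangle\big]$$
for all $v$, $A$, $q$ and all $\mu^x\in\Delta_\Theta$.

The numbers $q(x)\mu^x_\theta$ range over all joint distributions, which we may also write as $\mu_\theta p_\theta(x)$. The right side is then
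$$\Phi^*(v)-\langle\mu,v\rangle+\sum_xq(x)\Phi(\mu^x)+c\sum_\theta\mu_\theta\langle p_\theta,\ell(A_\theta)\rangle .$$
Since $\Phi^{**}=\Phi$, its infimum over $v$ and $A$ is
$$\sum_xq(x)\Phi(\mu^x)-\Phi(\mu)+c\sum_\theta\mu_\theta\underline L(p_\theta).$$
The first two terms equal $I_G(\mu,P)$. Homogeneity extends the condition from $\mu\in\Delta_\Theta$ to all $\nu$. ∎

**Proof of Lemma 2.** Write $B(t)$ for the Bayes risk when outcome $1$ has probability $t$. It is concave and upper semicontinuous on $[0,1]$, and hence continuous. Let $F$ equal $B$ on $[0,\frac12]$ and follow a supporting line of $B$ at $\frac12$ on $[\frac12,1]$. Both $F$ and $B-F$ are concave. Set
$$f_1(t)=F(t)-tF(1),\qquad f_0(1-t)=B(t)-f_1(t).$$
These functions are concave, vanish at $0$ and $1$, and are affine on $[\frac12,1]$. The last property supplies a finite $\sigma$. ∎

**Proof of Lemma 3.** Fix $\mu\in\Delta_\Theta$ and $P$, and let $q=\sum_\theta\mu_\theta p_\theta$. Discard experts and outcomes of probability zero, and put $r_{\theta x}=p_\theta(x)/q(x)$. The posterior weight of $\theta$ given $x$ is $\mu_\theta r_{\theta x}\le1$.

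*The information.* Let $\phi(m)=-\int_0^mh(1/y)\,dy$. Let $J(r)=\int_1^rh$ for $r\ge1$, and $J(r)=0$ for $r<1$. If $0<m\le1$ and $0\le mr\le1$, then
$$\phi(mr)-\phi(m)+m(r-1)h(1/m)=m\int_1^r\Big[h\Big(\frac1m\Big)-h\Big(\frac1{mz}\Big)\Big]dz\ge mJ(r).$$
The inequality follows from admissibility when $r\ge1$ and from monotonicity when $r<1$. Since $\sum_xq(x)(r_{\theta x}-1)=0$, averaging gives
$$I_G(\mu,P)\ge\sum_{\theta,x}\mu_\theta\,q(x)\,J(r_{\theta x}). \tag{5}$$

*A scalar inequality.* Let $f$ be concave on $[0,1]$ with $f(0)=f(1)=0$, and let $s(t)=f(t)/t$. Suppose that the numbers $t_\theta\in[0,1]$ have mean $b=\sum_\theta\mu_\theta t_\theta\in(0,\frac12]$. We claim that
$$f(b)-c\sum_\theta\mu_\theta f(t_\theta)\le\sum_{\theta:\,t_\theta>(1+\gamma)b}\mu_\theta t_\theta\,[s(b)-c\,s(t_\theta)]. \tag{6}$$
Equality would hold if the sum ran over all $t_\theta>0$, so it suffices to show that the omitted terms are non-positive. For $t\le b$ we have $s(t)\ge s(b)\ge0$. For $b<t\le(1+\gamma)b$, concavity and $b\le\frac12$ give
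$$f(t)\ge\frac{1-t}{1-b}f(b)\ge(1-\gamma)f(b).$$
Hence $s(t)\ge\frac{1-\gamma}{1+\gamma}s(b)=s(b)/c$, which proves (6).

*The cost.* By separability, $\Gamma_c(\mu,P)$ is the sum over $x$ of the terms $f_x(q(x))-c\sum_\theta\mu_\theta f_x(p_\theta(x))$. If $q(x)\le\frac12$, then (6) bounds the term for $x$ by
$$\sum_{\theta:\,r_{\theta x}>1+\gamma}\mu_\theta\,q(x)\,r_{\theta x}\,\psi(r_{\theta x}).$$

At most one outcome $x^*$ has $q(x^*)>\frac12$, and its term is zero if $q(x^*)=1$. Otherwise apply (6) with $f(t)=f_{x^*}(1-t)$, $t_\theta=1-p_\theta(x^*)$ and $b=1-q(x^*)$. Each bracket is at most $\sigma$. Moreover, if $t_\theta>(1+\gamma)b$ then
$$\frac\gamma4\,t_\theta\le t_\theta-\Big(1+\frac\gamma2\Big)b=\sum_{x\ne x^*}q(x)\Big(r_{\theta x}-1-\frac\gamma2\Big)\le\sum_{x:\,r_{\theta x}>1+\gamma/2}q(x)\,r_{\theta x}.$$
Adding all the terms, we obtain
$$\Gamma_c(\mu,P)\le\sum_{\theta,x:\,r_{\theta x}>1+\gamma/2}\mu_\theta\,q(x)\,r_{\theta x}\big(\psi(r_{\theta x})+4\sigma/\gamma\big).$$
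By (3) and (5) this is at most $I_G(\mu,P)$, and Lemma 1 applies. ∎

**Proof of Lemma 4.** Fix distinct outcomes $x,y$ and a number $t\in(0,\tau]$. Put $m'=m/(1-\tau)$, $r=1+i/m'$ and $\nu=m'\pi+i\pi'$. Let $p_\theta=t\delta_x+(1-t)\delta_y$ on the support of $\pi$, and let $p_\theta=\delta_y$ elsewhere.

The pooled probability of $x$ is $t/r$. Since $\underline L(\delta_y)=0$ and $f_y(1-t)\le\sigma t$,
$$\Gamma_c(\nu,P)\ge m't\,[s_x(t/r)-c\,s_x(t)-c\sigma].$$
The function $g$ is concave and $m'(1-t)\ge m$, so
$$I_G(\nu,P)=g(m')-g(m'(1-t))\le m't\,g'_+(m).$$
Lemma 1 now gives $s_x(t/r)-c\,s_x(t)\le g'_+(m)+c\sigma$ for all $t\le\tau$.

For $t>\tau$, monotonicity and the case $t=\tau$ give
$$s_x(t/r)-c\,s_x(t)\le s_x(\tau/r)\le g'_+(m)+c\sigma+c\,s_x(\tau).$$
Thus $\psi(r)\le g'_+(m)+C_\tau$. The claim follows because $r\ge(1-\tau)i/m$. ∎

### A.2 Proof of Theorem 2

Summing (2) along a run of the GAA, as in [1], gives
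$$L^T\le\Phi^*(0)-\Phi^*(v^T)\le-\min\Phi+\Phi(\delta_\theta)+cL^T_\theta .$$
This proves the first claim.

For the converse, let $R=R_c(K)$. Let $\mathcal R$ be the set of $r\in\mathbb R^\Theta$ for which some strategy guarantees $L^T\le cL^T_\theta+r_\theta$ for all $T\ge0$ and all $\theta$. This set is upward closed and lies in $[0,\infty)^\Theta$. It is also convex: the player can simulate two strategies and, because $\mathcal S$ is convex, dominate any fixed average of their loss vectors.

It follows that $W(v)=\inf\{s:s\mathbf1-v\in\mathcal R\}$ is convex and satisfies
$$\max_\theta v_\theta\le W(v)\le\max_\theta v_\theta+R.$$
Its conjugate $\Phi=W^*$ is therefore $+\infty$ off the simplex and takes values in $[-R,0]$ on it. A closed convex function that is finite on a simplex is continuous there [18, Theorem 10.2]. So $\Phi$ is an entropy with $\Phi^*=W$ and $\operatorname{osc}\Phi\le R$.

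Fix $v$, $A$ and $s>W(v)$. Take a strategy that guarantees $s\mathbf1-v$, and let $\hat a$ be its first action when the experts announce $A$. Its continuation after outcome $x$ guarantees the vector $s\mathbf1-v+c\ell_x(A)-\ell_x(\hat a)\mathbf1$. Hence
$$\ell_x(\hat a)\le s-W(v-c\ell_x(A))\qquad\text{for all }x.$$
Letting $s\downarrow W(v)$ and using that $\mathcal S$ is closed proves (2). The first claim then forces $\operatorname{osc}\Phi=R$. ∎

### A.3 Proof of Theorem 3

Statement 1 clearly implies statement 2.

Assume statement 2. Put $F(w)=\int_0^wh(1/y)\,dy$ and $G_1(w)=F(w)+F(1-w)-F(1)$. Apply Lemma 4 with the two point masses, $i=1$ and $\tau=\frac12$. Then $g(m)=a(1+m)G_1(w)$ with $w=m/(1+m)$, so
$$g'_+(m)=a\big[G_1(w)+(1-w)(G_1)'_+(w)\big]\le a\big[F(1)+h(1+1/m)\big].$$
Taking $m=1/(2r)$ gives $\psi(r)\le a\,h(1+2r)+O(1)=O(h(r))$, which is statement 3.

Assume statement 3. For large $r$ we have $\int_1^rh\ge\frac r2h(r/2)$, and this is at least a fixed positive multiple of $r(\psi(r)+4\sigma/\gamma)$. On any bounded range of $r\ge1+\gamma/2$, the integral is bounded away from zero and $\psi$ is bounded. So $ah$ satisfies (3) for some $a$. Since $\Phi_{ah}=a\Phi_h$, Lemma 3 gives statement 1. ∎

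### A.4 Proof of Theorem 4

**Lower bound.** Suppose that $R_c(K)<\infty$, and take the entropy supplied by Theorem 2. Average it over permutations of the experts. This preserves mixability, by Lemma 1, and does not increase the oscillation. Let $G$ be the resulting uncertainty, and let $u(j)$ be its value at a uniform distribution on $j$ experts. Then $0\le u(j)\le R_c(K)$.

Let $kj\le K$ and $1\le i<k$. In Lemma 4 take $\pi$ uniform on $j$ experts and $\pi'$ uniform on $ij$ others. Then
$$g(1)=(i+1)\,u((i+1)j)-u(j),\qquad g(0)=i\,u(ij).$$
Integrating the bound on $g'_+$ over $(0,1)$, and using $U((1-\tau)i)\ge(1-\tau)U(i)$, gives
$$(i+1)\,u((i+1)j)-i\,u(ij)-u(j)\ge(1-\tau)U(i)-C_\tau .$$
Summing over $i$ and dividing by $k$ yields
$$u(kj)-u(j)\ge\frac{1-\tau}{k}\sum_{i=1}^{k-1}U(i)-C_\tau. \tag{7}$$
With $k=2$ and $j=1$ this shows that $U(1)<\infty$, which proves part 1.

Now assume $U(1)<\infty$. For $i\le k$ we have $U(i)\ge iU(k)/k$, and also $U(k)/k\le U(1)$. Therefore
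$$\frac1k\sum_{i<k}U(i)\ge\tfrac12\big(U(k)-U(1)\big).$$
With $\tau=\frac15$, inequality (7) gives $u(kj)-u(j)\ge\frac25U(k)-C$, where $C$ does not depend on $k$, $j$ or $K$. Apply this with $j=1,k,\dots,k^{N-1}$, where $N=\lfloor\log K/\log k\rfloor$. Since $\frac{\log K}{2\log k}\le N\le\log_2K$, maximizing over $k$ gives
$$R_c(K)\ge\tfrac15V(K)-C\log_2K.$$

To absorb the logarithm, choose $x$ with $f_x(\frac12)>0$ and any $y\ne x$. Apply Lemma 1 to the uniform distribution on $2j$ experts, half with $p_\theta=\delta_x$ and half with $p_\theta=\delta_y$. This gives $u(2j)-u(j)\ge f_x(\frac12)$, and hence $R_c(K)\ge\lfloor\log_2K\rfloor f_x(\frac12)$. The two lower bounds together show that $V(K)=O(R_c(K))$.

**Upper bound.** Since $U(1)<\infty$, the function $\psi$ is finite. Let $M(r)$ be the supremum in (4). It is non-decreasing, so $h(rr')\ge h(r)+h(r')$. For $r\ge4$,
$$\int_1^rh\ge\frac r2\,h(r/2)\ge r\Big(\psi(r)+\frac{a\log2}{2}\Big).$$
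For $1+\gamma/2\le r\le4$, the integral is at least $a\int_1^{1+\gamma/2}\log z\,dz$. Thus (3) holds when $a$ is large enough.

It remains to bound the integral in (1). Fix $K\ge2$. For $\lambda>0$, let $y_\lambda=\inf\{y\ge K:\psi(2y)>\lambda\}$, with $\inf\emptyset=\infty$. If $K\le y\le r$ and $\lambda<\psi(2y)$, then $y_\lambda\le y$. Therefore, for $r\ge K$,
$$M(r)\le M(K)+\int_{\{\lambda:\,y_\lambda\le r\}}\frac{d\lambda}{\log y_\lambda}.$$
We use the identities
$$\int_y^\infty\frac{\log r}{r^2}\,dr=\frac{1+\log y}{y},\qquad\int_0^\infty\frac{K}{y_\lambda}\,d\lambda=K\int_K^\infty\frac{\psi(2r)}{r^2}\,dr=U(2K).$$
By Tonelli's theorem,
$$K\int_K^\infty\frac{h(r)}{r^2}\,dr\le\Big(1+\frac1{\log K}\Big)\Big[(a+2M(K))\log K+2U(2K)\Big]. \tag{8}$$
In particular $h$ is admissible, so Lemma 3 and Theorem 2 apply.

Finally, $U(2K)\le2U(K)\le2V(K)$. For $2\le y\le K$ and $k=\lfloor y\rfloor$,
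$$\psi(2y)\le U(2k+2)\le2U(k)+2U(1),$$
so $M(K)\log K\le2V(K)+O(\log K)$. The right side of (8) is therefore at most $9V(K)+O(\log K)$. This is $O(V(K))$, because $V(K)\ge U(2)\log_2K$ and $U(2)\ge\max_xs_x(\frac12)>0$. ∎

### A.5 Proof of Theorem 5

Set $h_0(1)=0$. Monotonicity and $h_0(2r)\sim h_0(r)$ imply $h_0(\lambda r)\sim h_0(r)$ for each $\lambda>0$. They also imply $h_0(\lambda r)\le\sqrt{2\lambda}\,h_0(r)$ for all $\lambda\ge1$ once $r$ is large. In particular $h_0$ is admissible. By dominated convergence, each of
$$\int_0^1h_0(K/m)\,dm,\qquad U(K),\qquad\frac1K\int_1^Kh_0,\qquad\frac1K\sum_{i<K}U(i)$$
is asymptotic to $h_0(K)$.

Fix $\epsilon>0$. The function $h=(1+\epsilon)h_0+a\log$ satisfies (3) for all large $r$, whatever the value of $a\ge0$. It satisfies (3) on the remaining bounded range when $a$ is large. Lemma 3, Theorem 2 and (1) give
$$R_c(K)\le(1+\epsilon+o(1))\,h_0(K).$$
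Conversely, (7) with $j=1$ and $k=K$ gives $R_c(K)\ge(1-\tau-o(1))\,h_0(K)$. Now let $\epsilon$ and $\tau$ tend to zero. ∎

### A.6 Proof of Theorem 6

**Every rate is regular.** For $y\ge3$ let $\rho(y)=\log y\,\sup_{3\le k\le y}U(k)/\log k$, where $k$ is real. The monotonicity properties of $U$ give $\rho\asymp V$, and $\rho(y)/\log y$ is clearly non-decreasing.

Let $3\le y\le y'$. Since $z/\log z$ increases on $[3,\infty)$, the quantity
$$\frac{\log y'}{y'}\cdot\frac{U(k)}{\log k}$$
is at most $\rho(y)/y$ when $k\le y$. When $y\le k\le y'$ it is at most $U(k)/k\le U(y)/y\le\rho(y)/y$. So $\rho(y)/y$ is non-increasing.

Finally, $U(k)/k\to0$, so for each $\epsilon>0$ we have $U(k)\le\epsilon k+C_\epsilon$. This gives $\rho(y)\le\epsilon y+C_\epsilon\log y$, and hence $\rho(y)/y\to0$.

**Every regular rate occurs.** Suppose that $\rho$ has the stated monotonicity properties on $[y_0,\infty)$. Put $\omega(0)=0$ and $\omega(w)=w\rho(1/w)$ for $0<w\le1/y_0$, and let $\omega$ be constant thereafter. Then $\omega$ is non-decreasing and $\omega(w)/w$ is non-increasing, so $\omega(w')\le(1+w'/w)\,\omega(w)$. The least concave majorant $\bar\omega$ therefore satisfies $\omega\le\bar\omega\le2\omega$ and tends to zero at the origin.

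The function $\chi(r)=\bar\omega'_+(1/r)$ is non-negative and non-decreasing, and
$$\int_0^1\chi(k/m)\,dm=k\,\bar\omega(1/k)\asymp\rho(k). \tag{9}$$
In particular $\chi$ is unbounded. We construct a loss whose dilution cost is comparable to $\chi$.

For $j\ge1$ define
$$r_j=\max\big\{2c,\ \inf\{r>0:\chi(r)\ge c^j\}\big\},\qquad t_0=\tfrac14,\qquad t_j=t_{j-1}/r_j .$$
Then $b:=\sum_{j\ge0}c^jt_j\le\frac12$, and
$$f(t)=\sum_{j\ge0}c^j\min\{t,t_j\}-bt$$
is continuous and concave. It vanishes at $0$ and $1$ and has slope $-b$ at $1$.

Let the actions be the pairs $z\in\mathbb R^2$ with $(1-t)z_0+tz_1\ge f(t)$ for all $t\in[0,1]$, and let $\ell(z)=z$. This loss is non-negative, has a closed convex superprediction set, and is separable with $f_1=f$ and $f_0=0$. With $s(t)=f(t)/t$, shifting the index of summation gives
$$s(t/r)-c\,s(t)=(c-1)b+\min\Big\{1,\frac{rt_0}t\Big\}+\sum_{j\ge1}c^j\Big[\min\Big\{1,\frac{r\,t_j}t\Big\}-\min\Big\{1,\frac{r_jt_j}t\Big\}\Big].$$
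The $j$th bracket is at most $1$, and it can be positive only if $r_j<r$, in which case $c^j\le\chi(r)$. Hence
$$\psi(r)\le c+\frac c{c-1}\,\chi(r).$$

For the reverse bound, take $r\ge8c$ with $\chi(r/4)\ge c$. Let $j$ be the largest integer with $c^j\le\chi(r/4)$, so that $r_j\le r/4$, and set $t=4t_{j-1}$. The $j$th bracket equals $\frac34$, and the earlier brackets are non-negative. For $i>j$, the $i$th term is at least
$$-\frac{c^i\,t_{i-1}}{4t_{j-1}}\ge-\frac{c^j\,2^{j-i}}4 .$$
Thus $\psi(r)\ge c^j/2\ge\chi(r/4)/(2c)$.

These two bounds, together with (9) and $\rho(k/4)\ge\rho(k)/4$, give $U\asymp\rho$. Since $\rho(y)/\log y$ is eventually non-decreasing, $V\asymp\rho$ as well. Theorem 4 completes the proof. ∎

### A.7 Proof of Theorem 7

Let $R=R_c(n)$, and let $G$ be the uncertainty of an optimal entropy for $n$ experts. Choose $\epsilon\in(0,1)$ with $c(1+\epsilon)\le c'(1-\epsilon)$.

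**The entropy.** For $E\subseteq\Theta$ with $1\le|E|\le n$ and $k\in[\epsilon,\infty)^E$, write $k\nu_E=(k_\theta\nu_\theta)_{\theta\in E}$, padded with zeros to length $n$. Define
$$G_{E,k}(\nu)=\min\{G(k\nu_E),\,2R|\nu|\},\qquad\widehat G(\nu)=\sum_E\int_{[\epsilon,\infty)^E}\frac{G_{E,k}(\nu)}{\|k\|_\infty}\,d\lambda_E(k),$$
where $d\lambda_E=\prod_{\theta\in E}dk_\theta/k_\theta$. Each $G_{E,k}$ is non-negative, continuous, concave and homogeneous.

For $\mu\in\Delta_\Theta$ we have $G_{E,k}(\mu)\le R\min\{\|k\|_\infty\,\mu(E),2\}$. Also $\sum_{|E|=d}\mu(E)\le K^{d-1}$, and $\lambda_E\{\|k\|_\infty\le y\}=\log^{|E|}(y/\epsilon)$. Hence
$$\widehat G(\mu)\le R\sum_{d=1}^nK^{d-1}\int_\epsilon^\infty\min\{1,2K/y\}\;d\big(\log^d(y/\epsilon)\big)=O(K^{n-1}\log^nK).$$
Dominated convergence shows that $\widehat G$ is continuous, so $-\widehat G$ is an entropy on $\Delta_\Theta$. By Lemma 1 and Theorem 2, it suffices to prove $\Gamma_{c'}\le C\,I_{\widehat G}$ with $C$ independent of $K$.

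**Reduction to $n$ experts.** Fix $\mu\in\Delta_\Theta$ and $P$, and let $q=\sum_\theta\mu_\theta p_\theta$. Consider the polytope of $\nu\ge0$ that are supported within the support of $\mu$ and satisfy $\sum_\theta\nu_\theta p_\theta=q$. It lies in $\Delta_\Theta$, and each of its vertices has at most $n$ non-zero coordinates. Write $\mu=\sum_jw_j\nu^j$ as a convex combination of vertices. All of them have the same pooled distribution $q$, so
$$\Gamma_{c'}(\mu,P)=\sum_jw_j\,\Gamma_{c'}(\nu^j,P).$$

Let $E_j=\{\theta:\mu_\theta>0,\ \nu^j_\theta\ge\epsilon\mu_\theta\}$, which has between $1$ and $n$ elements. Let $Q_j$ be the box of $k$ satisfying $\nu^j_\theta\le k_\theta\mu_\theta\le(1+\epsilon)\nu^j_\theta$ for all $\theta\in E_j$. It lies in $[\epsilon,\infty)^{E_j}$ and has measure at least $\log^n(1+\epsilon)$.

The omitted experts satisfy $\sum_{\theta\notin E_j}\nu^j_\theta p_\theta\le\epsilon q$ coordinatewise. For $k\in Q_j$, monotonicity of $\underline L$ therefore gives
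$$\Gamma_c(k\mu_{E_j},P)\ge(1-\epsilon)\underline L(q)-c(1+\epsilon)\sum_\theta\nu^j_\theta\underline L(p_\theta)\ge(1-\epsilon)\,\Gamma_{c'}(\nu^j,P),$$
where on the left $P$ is restricted to $E_j$.

Since $|k\mu_{E_j}|\le2$, the minimum defining $G_{E_j,k}(\mu)$ is attained by its first argument. At other points the truncation can only lower the function. Together with Lemma 1, this gives
$$I_{G_{E_j,k}}(\mu,P)\ge I_G(k\mu_{E_j},P)\ge(1-\epsilon)\,\Gamma_{c'}(\nu^j,P). \tag{10}$$

**Summing over vertices.** Fix $(E,k)$ and choose $\theta\in E$ with $k_\theta=\|k\|_\infty$. Every $j$ with $E_j=E$ and $k\in Q_j$ has $\nu^j_\theta\ge k_\theta\mu_\theta/(1+\epsilon)>0$. Because $\sum_jw_j\nu^j_\theta=\mu_\theta$, the weights $w_j$ of these indices sum to at most $(1+\epsilon)/\|k\|_\infty$.

Average (10) over $Q_j$, multiply by $w_j$, and sum over $j$. Every information term is non-negative, so
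$$\Gamma_{c'}(\mu,P)\le\frac{1+\epsilon}{(1-\epsilon)\log^n(1+\epsilon)}\,I_{\widehat G}(\mu,P).\qquad∎$$

### A.8 Calculations for Example 2

Write $u=\log(1/t)$ and $v=\log r$. For $\beta>1$, differentiation gives
$$\sup_{u\ge0}\big[(u+v)^\beta-cu^\beta\big]=\big(1-c^{-1/(\beta-1)}\big)^{1-\beta}v^\beta. \tag{11}$$
Suppose that $s_x(t)\sim\kappa u^\beta$ as $t\to0$ for every $x$. Then $|s_x(t)-\kappa u^\beta|\le\epsilon u^\beta+C_\epsilon$ for all $u\ge0$ and each $\epsilon>0$. The right side of (11) is continuous in $c>1$, so $\psi(r)$ is asymptotic to $\kappa$ times it, and Theorem 5 applies.

**(a)** The loss is convex on the open simplex and its sublevel sets are compact, so $\mathcal S$ is closed and convex. Let the rare outcome have probability $t$, and let $z$ be the probability predicted for it. The choice $z=t^{1/\beta}$ has risk $t(u/\beta)^\beta+O(t)$. For small $t$, any $z\ge ut^{1/\beta}$ has risk at least $(1-t)\,t\,u^\beta$, and any smaller $z$ has risk at least $t(u/\beta-\log u)^\beta$. The Bayes risk is therefore asymptotic to $t(u/\beta)^\beta$. The decomposition in Lemma 2 changes it by $O(t)$, so $\kappa=\beta^{-\beta}$.

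**(b)** Here $f_x(t)=\int_0^t\log^\beta(1/y)\,dy-t\int_0^1\log^\beta(1/y)\,dy$, so $\kappa=1$. The claims about entropies follow from Theorem 3 and (1).

**(c)** Put $z=1+u$ and $\xi(z)=e^{\sqrt z}$. Then $f_x''(t)=-(\xi'(z)-\xi''(z))/t<0$ and $f_x'(1)=-e/2$, so the $f_x$ satisfy Definition 3.

Let $\lambda=\log c$ and $d=\sqrt{z+v}-\sqrt z\in(0,\sqrt{1+v}-1]$. Then $\sqrt{z+v}=Y(d):=\frac12(v/d+d)$, which decreases in $d$ on this range, and
$$\psi(r)=(c-1)e+\sup_d\,e^{Y(d)}\big(1-e^{\lambda-d}\big).$$
Only $d>\lambda$ gives a positive value. For $\lambda<d\le2\lambda$ and large $v$, we have $Y(\lambda)-Y(d)\asymp v(d-\lambda)$ and $1-e^{\lambda-d}\asymp d-\lambda$. The supremum over this range is therefore of order $e^{Y(\lambda)}/v$. Larger $d$ give at most $e^{Y(2\lambda)}$, which is negligible. Thus
$$\psi(r)\asymp\frac{r^{1/(2\log c)}}{\log r}.$$
The integral in Theorem 4 converges exactly when $c>\sqrt e$, and in that case $V\asymp U\asymp\psi$.

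**(d)** These losses have $s_x(t)\sim\kappa t^{-\alpha}$ for some $\kappa,\alpha>0$. For the exponential loss, whose Bayes risk is $2\sqrt{t(1-t)}$, the exponent is $\alpha=\frac12$. Letting $t\to0$ shows that $\psi(r)=\infty$ as soon as $r^\alpha>c$, so the integral in Theorem 4 diverges.
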